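\documentclass[12pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fin}{\hfill$\square$}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\txi}{\tilde{\xi}}
\newcommand{\tz}{\tilde{z}}

\begin{document}

\title{A Short Proof of Local Ultimate Boundedness for Prioritized Output Tracking With Small References and Small Linearization Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of An, Lee, and Park on the local ultimate boundedness of prioritized output tracking.
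The theorem concerns systems with stable set-valued zero dynamics whose higher-priority tasks have a full-rank input gain matrix, small references, and a small linearization residual.
The lower-priority input is bounded and measurable in time, but may be discontinuous in the state.
Our starting point is that, on a compact set, the entire effect of the residual is a small disturbance, so the closed loop is a perturbed cascade.
First, a single norm controls all higher-priority tracking errors.
This removes the Kalman-Yakubovich-Popov lemma and the M-matrix condition, and allows any stabilizing linear gain.
Next, a pointwise estimate replaces the computation of the Krasovskii regularization.
Finally, one integration gives invariance, the transient bound, and the ultimate bound together, without a comparison equation.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A feedback-linearizing controller has to invert the input gain matrix, and it breaks down where this matrix loses rank \cite{Isidori1995}.
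Task priority, an idea from robotics \cite{Nakamura1987,Chiaverini1997}, limits the damage by ranking the outputs and serving the important ones first.
An, Lee, and Park developed it into a prioritized input-output linearization \cite{An2022,ALP,An2025}.
Their controller has two side effects.
The damping that keeps the input bounded leaves a residual matrix $E$ in the linearization, and the orthogonalization that separates the tasks can make the input discontinuous \cite{An2019}.
Their main result \cite[Theorem~4.14]{ALP} says that, under a minimum phase condition, the higher-priority tracking errors and the internal state are nevertheless ultimately bounded if the initial error, the higher-priority references, and $E$ are small.

The proof in \cite{ALP} has three layers.\footnote{All comparisons and statement numbers refer to the full-length version \cite{ALP}, a part of which was published as the technical note \cite{An2025}.}
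The first writes each task as a Lur'e system, applies the Kalman-Yakubovich-Popov (KYP) lemma with the gains of \cite{An2023}, and combines the resulting Lyapunov functions through M-matrix theory.
The second expands the Krasovskii regularization of the input term by term, following \cite{Paden1987}.
The third adapts \cite[Theorem~4.18]{Khalil2002} to nonsmooth functions, using two invariant sets, an entrance time, and a comparison equation.

In this article, we replace each layer by an elementary step.
\begin{enumerate}
\item The theorem already requires $E$ to be small, and it asks for an ultimate bound rather than convergence.
Every term containing $E$ can therefore be bounded by a small constant.
No coupling between the tasks, and no feedback from the internal state to the errors, is then left to analyze.
\item A pointwise enclosure of a vector field by an upper semicontinuous map with compact convex values also encloses its regularization.
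The formula for the discontinuous input never enters the estimate.
\item A function that satisfies $\dot V\le-\alpha(V)$ on $[0,t]$, with $\alpha$ of class $\cK$, satisfies $V(t)+t\alpha(V(t))\le V(0)$.
This inequality yields all the required bounds.
\end{enumerate}
As a by-product, the spectral radius condition \cite[Assumption~4.6]{ALP} is dropped, and strict positive realness is weakened to the Hurwitz property.
The conclusion is that of \cite{ALP}, with two necessary clarifications.
We state explicitly that the free input is measurable in time, and we let the transient time be zero when the initial error is zero (Remark~\ref{rem:zero}).
As in \cite{ALP}, the statement is qualitative, and we do not compare numerical smallness thresholds.

The individual tools are classical, and the contribution is to show that they suffice.
Treating a small term as a persistent disturbance is the viewpoint of total stability \cite[\S9.2]{Khalil2002}.
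From \cite[\S13.4]{Khalil2002} and \cite{ALP} we keep the idea of adding a large multiple of a norm of the error to the Lyapunov function of the zero dynamics, together with the Lipschitz estimate that goes with it.
The second step above is a standard property of regularizations \cite{Hajek1979,Filippov1988}, and the third is the monotonicity argument familiar from $O(1/t)$ rates for gradient flows.
General cascades of differential inclusions are treated in \cite{DellaRossa2022} with nonpathological Lyapunov functions, a property not assumed here.

Section~\ref{sec:system} describes the closed loop and checks that our assumptions cover those of \cite{ALP}.
Section~\ref{sec:boundedness} contains the proof.
Two short auxiliary arguments are placed in the appendices.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\cB$ for the closed unit ball, and $\overline{\rm co}$ for the closed convex hull.
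The Krasovskii regularization of $g(t,z)$ is
\[
\cK[g](t,z)=\bigcap_{\rho>0}\overline{\rm co}\,g(t,z+\rho\cB).
\]
A compact-valued map $\cF$ is upper semicontinuous if, for all $x$ and $\rho>0$, we have $\cF(x')\subset\cF(x)+\rho\cB$ for $x'$ near $x$.
For a real function $\phi$ with Lipschitz constant ${\sf L}_\phi$, let
$D^+\phi(x,\tau)=\limsup_{h\downarrow0}(\phi(x+h\tau)-\phi(x))/h$.
Letting the direction tend to $\tau$ as well, as in \cite{ALP}, gives the same value.
If $x(t)$ is locally absolutely continuous, then so is $\phi(x(t))$.
For almost all $t$, the expansion $x(t+h)=x(t)+h\dot x(t)+o(h)$ gives
\begin{equation}\label{eqn:chain}
\frac{d}{dt}\phi(x)\le D^+\phi(x,\tau)+{\sf L}_\phi\|\dot x-\tau\|\qquad\text{for every }\tau.
\end{equation}
We omit the subscript $0$ that marks the higher-priority quantities in \cite{ALP}.

\section{Prioritized Closed-Loop System}
\label{sec:system}

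\subsection{Normal Form and Prioritized Linearizer}

Let $\xi$ collect the outputs of the first $i_0$ tasks and their derivatives, and let $\eta$ be the internal state.
In the coordinates $z=(\eta,\xi)\in\mathbb{R}^n$, the plant is
\[
\dot\eta=f(z)+G(z)u,\qquad \dot\xi=A\xi+B\big(\kappa(z)+J(z)u\big).
\]
The reference obeys $\dot\xi^\star=A\xi^\star+B\kappa^\star$ with $\kappa^\star$ continuous.
Put $\txi=\xi-\xi^\star(t)$ and $\tz=(\eta,\txi)$.
The controller is
\begin{equation}\label{eqn:controller}
u=J^+(I-E)(v-\kappa)+w,\qquad v=-K\txi+\kappa^\star,
\end{equation}
where $J^+=J^T(JJ^T)^{-1}$, $E(z)$ is the residual matrix, and $w(t,z)$ is the sum of the lower-priority inputs and the free input.

\begin{assumption}\label{asm:plant}
On an open set containing a compact neighborhood $\cC$ of $0$, the functions $f,G,\kappa,J$ are continuously differentiable, $J$ has full row rank, and $E$ is continuous.
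On $[0,\infty)\times\cC$, the function $w$ is bounded, is measurable in $t$ for each $z$, and satisfies $Jw=0$.
\fin
\end{assumption}

The controller of \cite{ALP} is of this kind.
In the notation used there, it reads
\[
u=Q_0^TL_{D0}^T\Gamma_0(v_0-\kappa_0)+\bigg[\sum_{i>i_0}\sum_{j\le i}Q_i^TL_{ii}^T\Gamma_{ij}(v_j-\kappa_j)+N_{1:k}u_f\bigg],
\]
where $J_0=L_0Q_0$, $L_0$ is invertible, $Q_0Q_0^T=I$, and $E_0=I-L_0L_{D0}^T\Gamma_0$.
Since $J_0^+=Q_0^TL_0^{-1}$, the first term agrees with that of \eqref{eqn:controller}.
The matrix $E_0$ is continuous because $\Gamma_0$ is smooth and the Gram-Schmidt process is continuous at full-rank matrices.
The bracket is $w$, and it is orthogonal to the rows of $Q_0$.
It is bounded because $\|L_{ii}Q_i\|\le\|J_i\|$ and because $\Gamma$, $u_f$, and the references are assumed bounded.
It depends on $t$ only through the references and $u_f$.\footnote{The free input is taken to be measurable in \cite[\S2.2]{ALP}, although this is not repeated in \cite[Assumption~4.9]{ALP}. Some such condition is needed. If $\chi$ is the indicator of a nonmeasurable subset of $[0,\infty)$, then $\dot\eta=-\eta+\chi(t)\eta/2$ has no solution on $[0,\infty)$ with $\eta(0)\ne0$.}

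With $f^\circ=f-GJ^+(I-E)\kappa$, the closed loop becomes
\begin{subequations}\label{eqn:closed}
\begin{align}
\dot\eta&=g_\eta(t,z)\coloneqq f^\circ+GJ^+(I-E)v+Gw,\\
\dot\xi&=g_\xi(t,z)\coloneqq A\xi+Bv+BE(\kappa-v).\label{eqn:closed_xi}
\end{align}
\end{subequations}
As in \cite{ALP}, a \emph{Krasovskii solution} is a locally absolutely continuous function $z(t)$ satisfying $\dot\eta\in\cK[g_\eta](t,z)$ and $\dot\xi=g_\xi(t,z)$ almost everywhere.

\subsection{Feedback Gain and Zero Dynamics}

We ask of the gain only what exact linearization would require.

\begin{assumption}\label{asm:gain}
$A-BK$ is Hurwitz.\fin
\end{assumption}

In \cite{ALP}, the matrices $A,B,K$ are block diagonal and $E$ is block lower triangular.
Assumptions~4.2(a) and~4.5 there provide constants $\varsigma_i>0$, $1\le i\le i_0$, such that
\begin{itemize}
\item[(P1)] $I-\frac12(E_{ii}+E_{ii}^T)\ge\varsigma_iI$ on $\cC$;
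\item[(P2)] with $\hat A_i=A_i-\varsigma_iB_iK_i$, the triple $(\hat A_i,B_i,K_i)$ is a minimal realization of a strictly positive real transfer function.
\end{itemize}
Condition (P1) forces $\|E\|\ge\varsigma_i-1$.
A statement about sufficiently small $E$ therefore has content only when all $\varsigma_i\le1$, and in that case Assumption~\ref{asm:gain} holds by the next lemma.
(Remark~\ref{rem:passivity} also covers $\varsigma_i>1$.)

\begin{lemma}\label{lem:hurwitz}
If (P2) holds with $\varsigma_i\le1$, then $A_i-B_iK_i$ is Hurwitz.\fin
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hurwitz}.
\end{proof}

The last assumption is the minimum phase condition.
Let $N=I-J^+J$.

\begin{assumption}\label{asm:zero}
There are a set-valued map $\cU$ on $\cC$ and a function $V_\eta$ as follows.
\begin{itemize}
\item[(a)] $\cU$ is upper semicontinuous, its values are nonempty compact convex subsets of ${\sf M}_\cU\cB$, and, wherever both sides are defined,
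\[
G(z)w(t,z)\in(GN)(z)\,\cU(z),\qquad \cU(\eta,\xi)\subset\cU(\eta,0)+{\sf L}_\cU\|\xi\|\cB.
\]
\item[(b)] $V_\eta$ is Lipschitz on a ball $\|\eta\|<\bar{\sf r}$ on which $\cF(\eta)\coloneqq(f^\circ+GN\cU)(\eta,0)$ is defined. On this ball, for class $\cK$ functions $\bar\alpha_1,\bar\alpha_2,\bar\alpha_3$ on $[0,\bar{\sf r}]$,
\[
\bar\alpha_1(\|\eta\|)\le V_\eta(\eta)\le\bar\alpha_2(\|\eta\|),\qquad D^+V_\eta(\eta,\tau)\le-\bar\alpha_3(\|\eta\|)
\]
for all $\tau\in\cF(\eta)$.\fin
\end{itemize}
\end{assumption}

A map satisfying (a) always exists: since $w=Nw$ is bounded, a large constant ball will do.
The substance is that (b) holds for one such map, and this follows from \cite[Assumption~4.12]{ALP}.
Indeed, that assumption imposes (b) for a map with the regularity in (a) and with $\cK[g_\eta]\subset f^\circ+GJ^+(I-E)v+GN\cU$.
Our pointwise condition on $Gw$ asks no more, because $g_\eta\in\cK[g_\eta]$.

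By the \emph{data} we mean the plant, $\cC$, $K$, and the quantities ${\sf M}_\cU$, ${\sf L}_\cU$, $\bar{\sf r}$, ${\sf L}_{V_\eta}$, $\bar\alpha_1,\bar\alpha_2,\bar\alpha_3$.
As in the proof in \cite{ALP}, they are held fixed while $E$ and the references are made small.

\section{Ultimate Boundedness of Prioritized Output Tracking}
\label{sec:boundedness}

Let the three assumptions hold, and fix $\delta>0$ with $3\delta\cB\subset\cC$ and $2\delta<\bar{\sf r}$.
Suppose that, for some $0<\mu\le\delta$ to be chosen later,
\begin{equation}\label{eqn:small}
\|\xi^\star(t)\|\le\mu,\qquad\|\kappa^\star(t)\|\le\mu,\qquad\|E(z)\|\le\mu\qquad(t\ge0,\ z\in\cC).
\end{equation}
All estimates are made in the \emph{tube} $\{(t,z):t\ge0,\ \|\tz\|<2\delta\}$.
There both $z$ and $(\eta,0)$ lie in the interior of $3\delta\cB$, a ball on which $f,G,\kappa,J^+,N$ are bounded and Lipschitz.
The positive constants ${\sf c}_1,{\sf c}_2,\dots$, and those implied by $O(\cdot)$, depend only on the data and on this $\delta$.

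\subsection{Tracking Error Dynamics Under Imperfect Linearization}

Since $\kappa-v=O(1)$ in the tube, \eqref{eqn:closed_xi} gives
\begin{equation}\label{eqn:cascade_xi}
\|\dot{\txi}-(A-BK)\txi\|=\|BE(\kappa-v)\|\le{\sf c}_1\mu.
\end{equation}
By Assumption~\ref{asm:gain}, the usual converse Lyapunov integral
\[
V_\xi(\zeta)=\int_0^\infty\|e^{(A-BK)s}\zeta\|\,ds
\]
is a norm, so $\ell\|\zeta\|\le V_\xi(\zeta)\le{\sf L}_{V_\xi}\|\zeta\|$ for some $\ell>0$.
Shifting the variable of integration shows that $V_\xi(e^{(A-BK)h}\zeta)=V_\xi(\zeta)-h\|\zeta\|+o(h)$.
Hence $D^+V_\xi(\zeta,(A-BK)\zeta)=-\|\zeta\|$.
By \eqref{eqn:chain} and \eqref{eqn:cascade_xi}, a Krasovskii solution in the tube satisfies, almost everywhere,
\begin{equation}\label{eqn:Vxi}
\frac{d}{dt}V_\xi(\txi)\le-\|\txi\|+{\sf c}_1{\sf L}_{V_\xi}\mu.
\end{equation}

\subsection{Internal Dynamics Under Nonsmooth Orthogonalization}

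We compare $g_\eta$ with the zero dynamics first and regularize afterwards.

\begin{lemma}\label{lem:enclosure}
In the tube, $\cK[g_\eta](t,z)\subset\cF(\eta)+{\sf c}_2(\|\txi\|+\mu)\cB$.\fin
\end{lemma}

\begin{proof}
Let $z'=(\eta,0)$.
Write $Gw=(GN)(z)a$ with $a\in\cU(z)$, and take $a'\in\cU(z')$ with $\|a-a'\|\le{\sf L}_\cU\|\xi\|$.
Then $\tau=f^\circ(z')+(GN)(z')a'$ belongs to $\cF(\eta)$, and
\[
g_\eta-\tau=\big[f^\circ(z)-f^\circ(z')\big]+\big[(GN)(z)a-(GN)(z')a'\big]+GJ^+(I-E)v.
\]
The function $f^\circ$ differs from the Lipschitz function $f-GJ^+\kappa$ by $GJ^+E\kappa=O(\mu)$.
The three terms are therefore $O(\|\xi\|+\mu)$, $O(\|\xi\|)$, and $O(\|\txi\|+\mu)$.
As $\|\xi\|\le\|\txi\|+\mu$, we obtain $g_\eta\in\cF(\eta)+{\sf c}_2(\|\txi\|+\mu)\cB$ throughout the tube.

Now fix $(t,z)$ and $\rho>0$.
Because $f^\circ$ and $GN$ are continuous, $\cF$ is upper semicontinuous with compact convex values.
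Thus $g_\eta(t,\cdot)$ maps a neighborhood of $z$ into $\cF(\eta)+({\sf c}_2(\|\txi\|+\mu)+\rho)\cB$.
This set is closed and convex, so it contains $\cK[g_\eta](t,z)$.
Let $\rho\downarrow0$.
\end{proof}

By the lemma, \eqref{eqn:chain}, and Assumption~\ref{asm:zero}(b), a Krasovskii solution in the tube satisfies, almost everywhere,
\begin{equation}\label{eqn:Veta}
\frac{d}{dt}V_\eta(\eta)\le-\bar\alpha_3(\|\eta\|)+{\sf c}_2{\sf L}_{V_\eta}(\|\txi\|+\mu).
\end{equation}
Existence will come from the following classical fact (cf.\ \cite[\S7]{Filippov1988}).

\begin{lemma}\label{lem:existence}
If $g:[0,\infty)\times\mathbb{R}^n\to\mathbb{R}^n$ is bounded and is measurable in $t$ for each $z$, then $\dot z\in\cK[g](t,z)$ has a solution on $[0,\infty)$ from every initial point.\fin
\end{lemma}
\begin{proof}
See Appendix~\ref{app:existence}.
\end{proof}

\subsection{Main Result}

We can now prove \cite[Theorem~4.14]{ALP}, with its quantifiers written out.

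\begin{theorem}\label{thm:main}
For given data, there are $\delta>0$, class $\cK_\infty$ functions $\alpha_1\le\alpha_2$, a class $\mathcal{KL}$ function $\beta$, and, for each $0<\varepsilon<\alpha_2^{-1}(\alpha_1(\delta))$, a number $\mu>0$ with the following property.
If Assumptions~\ref{asm:plant}, \ref{asm:gain}, and~\ref{asm:zero} and the bounds \eqref{eqn:small} hold, and if $\|\tz^\circ\|\le\alpha_2^{-1}(\alpha_1(\delta))$, then
\begin{itemize}
\item[(a)] the system \eqref{eqn:closed} has a Krasovskii solution $z:[0,\infty)\to\cC$ with $\tz(0)=\tz^\circ$;
\item[(b)] all Krasovskii solutions with $\tz(0)=\tz^\circ$ obey
\begin{equation}\label{eqn:conclusion}
\|\tz(t)\|\le\begin{cases}\beta(\|\tz^\circ\|,t),&0\le t\le T_0,\\ \alpha_1^{-1}(\alpha_2(\varepsilon)),&t\ge T_0,\end{cases}
\end{equation}
where $T_0\in[0,\infty)$ depends only on the data, $\|\tz^\circ\|$, and $\varepsilon$, and is positive if $\tz^\circ\ne0$.\fin
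\end{itemize}
\end{theorem}

\begin{proof}
Keep $\delta$ as above, and let $V=V_\eta(\eta)+{\sf c}_3V_\xi(\txi)$ with ${\sf c}_3=1+{\sf c}_2{\sf L}_{V_\eta}$.
Extend each $\bar\alpha_i$ with slope one beyond $\bar{\sf r}$, and define the class $\cK_\infty$ functions
\begin{gather*}
\alpha_1(s)=\min\{\bar\alpha_1(s/2),\,\ell s/2\},\qquad
\alpha_2(s)=\bar\alpha_2(s)+{\sf c}_3{\sf L}_{V_\xi}s,\\
\alpha_3(s)=\tfrac12\min\{\bar\alpha_3(s/2),\,s/2\},\qquad
\alpha=\alpha_3\circ\alpha_2^{-1}.
\end{gather*}
Note that $\alpha_1(2s)\le\alpha_2(s)$.
One of $\|\eta\|$ and $\|\txi\|$ is at least $\|\tz\|/2$.
Hence, by \eqref{eqn:Vxi} and \eqref{eqn:Veta}, a Krasovskii solution in the tube satisfies
\[
\alpha_1(\|\tz\|)\le V\le\alpha_2(\|\tz\|),\qquad \dot V\le-2\alpha_3(\|\tz\|)+{\sf c}_4\mu\quad\text{almost everywhere}.
\]
Choose $\mu=\min\{\delta,\alpha_3(\varepsilon)/{\sf c}_4\}$.
Since $V>\alpha_2(\varepsilon)$ implies $\|\tz\|>\varepsilon$, we get
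\begin{equation}\label{eqn:decrease}
\dot V\le-\alpha(V)\quad\text{at almost all times at which }V>\alpha_2(\varepsilon).
\end{equation}

Suppose that a solution stays in the tube on $[0,t]$ and that $V(t)>\alpha_2(\varepsilon)$.
Then $V>\alpha_2(\varepsilon)$ on all of $[0,t]$.
Otherwise, by \eqref{eqn:decrease}, $V$ would decrease after the last time at which $V\le\alpha_2(\varepsilon)$, and so could not end above that level.
Consequently $V$ decreases on $[0,t]$ at a rate of at least $\alpha(V(t))$, and integration gives
\begin{equation}\label{eqn:key}
V(t)+t\,\alpha(V(t))\le V(0)\le\alpha_2(\|\tz^\circ\|).
\end{equation}
Accordingly, we define the class $\mathcal{KL}$ function\footnote{For $a,t\ge0$, the root $y$ of $y+t\alpha(y)=a$ vanishes at $a=0$, increases strictly in $a$, is nonincreasing in $t$, and is at most $\alpha^{-1}(a/t)$ for $t>0$. It is continuous, since two such roots satisfy $|y'-y|\le|a'-a|+|t'-t|\alpha(y)$.}
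\[
\beta(\cdot,t)=\alpha_1^{-1}\circ({\rm id}+t\alpha)^{-1}\circ\alpha_2.
\]
At each time, either $V(t)\le\alpha_2(\varepsilon)$ or \eqref{eqn:key} holds.
Therefore, as long as the solution stays in the tube,
\begin{equation}\label{eqn:max}
\|\tz(t)\|\le\max\big\{\beta(\|\tz^\circ\|,t),\ \alpha_1^{-1}(\alpha_2(\varepsilon))\big\}\le\delta.
\end{equation}
The solution starts in the tube, whose radius is $2\delta$.
By continuity it never leaves, and \eqref{eqn:max} holds on its whole domain.

For (a), set $g=(g_\eta,g_\xi)$ for $z\in\cC$ and $g=0$ elsewhere.
Lemma~\ref{lem:existence} gives a solution of $\dot z\in\cK[g]$ on $[0,\infty)$ with $\tz(0)=\tz^\circ$.
In the tube, $g_\xi$ is continuous, so $\cK[g]\subset\cK[g_\eta]\times\{g_\xi\}$.
Thus $z$ is a Krasovskii solution of \eqref{eqn:closed} until it leaves the tube, which by \eqref{eqn:max} it never does.

For (b), it remains to read off $T_0$.
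Put $s=\|\tz^\circ\|$.
If $s>\varepsilon$, let $T_0>0$ be the first time at which $\beta(s,T_0)=\alpha_1^{-1}(\alpha_2(\varepsilon))$; then \eqref{eqn:max} gives \eqref{eqn:conclusion}.
If $s\le\varepsilon$, the second bound in \eqref{eqn:conclusion} holds for all $t\ge0$.
In this case, \eqref{eqn:cascade_xi} and Lemma~\ref{lem:enclosure} give $\|\dot{\tz}\|\le{\sf c}_5$, and we let $T_0$ solve $s+{\sf c}_5T_0=\beta(s,T_0)$.
Since $\beta(s,0)\ge2s$, this root exists and is positive for $s>0$.
On $[0,T_0]$ we then have $\|\tz(t)\|\le s+{\sf c}_5t\le\beta(s,t)$.
\end{proof}

\begin{remark}\label{rem:zero}
In \cite{ALP}, the inequality $T_0>0$ is written for all initial errors, but it cannot hold in general at $\tz^\circ=0$.
Take $\dot\eta=-\eta+\xi$ and $\dot\xi=u$, with $K=1$, $E=0$, $w=0$, and $\xi^\star\equiv\mu$.
The solution from $\tz^\circ=0$ has $\eta(t)=\mu(1-e^{-t})>0=\beta(0,t)$ for every $t>0$, however small $\mu$ is.
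So $T_0=0$ must be allowed at this one point, as it is in \cite[Theorem~4.18]{Khalil2002}.\fin
\end{remark}

\begin{remark}\label{rem:passivity}
Passivity becomes useful when $E$ is not small, and the proof adapts to that case.
Replace Assumption~\ref{asm:gain} by the block structure of \cite{ALP} with (P1) and (P2), for arbitrary $\varsigma_i>0$.
Add the $\varsigma_i$ and a bound on $\|E\|$ to the data.
Then Theorem~\ref{thm:main} holds with $\|E\kappa\|\le\mu$ in place of $\|E\|\le\mu$ in \eqref{eqn:small}.

To see this, write $\dot{\txi}=A_E\txi+BE(\kappa-\kappa^\star)=A_E\txi+O(\mu)$, where $A_E=A-B(I-E)K$ is block lower triangular.
By (P2) and the KYP lemma \cite[Lemma~6.3]{Khalil2002}, there are $X_i=X_i^T>0$ and $\vartheta>0$ with $X_i\hat A_i+\hat A_i^TX_i\le-2\vartheta X_i$ and $X_iB_i=K_i^T$.
As observed in \cite{ALP}, (P1) preserves this inequality when $\hat A_i$ is replaced by the diagonal block $\hat A_i-B_i(I-E_{ii}-\varsigma_iI)K_i$ of $A_E$.
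Let $S={\rm diag}(\theta^iX_i^{1/2})$.
The blocks of $SA_ES^{-1}$ below the diagonal are $O(\theta)$, so for small $\theta>0$ its symmetric part is at most $-(\vartheta/2)I$ on $\cC$.
A multiple of $\|S\txi\|$ can thus serve as $V_\xi$ in \eqref{eqn:Vxi}.
The rest of the proof uses only $E=O(1)$ and $E\kappa=O(\mu)$.
No spectral radius condition is needed here either.\fin
\end{remark}

\section{Conclusion}

We proved the local ultimate boundedness theorem of \cite{ALP} by viewing the prioritized closed loop as a stable linear system that drives the zero dynamics, with a small disturbance acting on both.
For small references and a small residual, any stabilizing gain suffices, and the discontinuous input matters only through the set that contains its values.
Two questions raised in \cite{ALP} are not addressed by this argument:
1) when a trajectory also satisfies the lower-priority error equations, and
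2) how to design the lower-priority inputs so that Assumption~\ref{asm:zero} holds.

\appendix

\section{Proof of Lemma \ref{lem:hurwitz}}
\label{app:hurwitz}

Being strictly positive real, $H(s)=K_i(sI-\hat A_i)^{-1}B_i$ has no pole in ${\rm Re}\,s\ge0$ and satisfies $H(s)+H(s)^*\ge0$ there.
By minimality, $\hat A_i$ is Hurwitz.
Suppose that $(A_i-B_iK_i)x=sx$ with ${\rm Re}\,s\ge0$, and let $y=K_ix$.
Then $x=-(1-\varsigma_i)(sI-\hat A_i)^{-1}B_iy$, whence
\[
\|y\|^2=-(1-\varsigma_i)\,{\rm Re}\big(y^*H(s)y\big)\le0.
\]
Thus $y=0$ and $x=0$, so $s$ is not an eigenvalue.

\section{Proof of Lemma \ref{lem:existence}}
\label{app:existence}

This is the standard Euler polygon argument.
Define $z_j$, one interval at a time, by $z_j(0)=z^\circ$ and $\dot z_j(t)=g(t,z_j(\lfloor jt\rfloor/j))$.
The derivatives are uniformly bounded, so after passing to a subsequence they converge weakly in $L^2([0,\infty),e^{-t}dt)$ to some $y$.
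For each $t$, both $z_j(t)$ and $z_j(\lfloor jt\rfloor/j)$ then tend to $z(t)\coloneqq z^\circ+\int_0^ty(s)\,ds$.
By Mazur's lemma, there are convex combinations $y_j$ of the terms of this subsequence with index at least $j$ that converge to $y$ in norm.
A subsequence of them converges almost everywhere.
For any $t$ and $\rho>0$, we have $y_j(t)\in\overline{\rm co}\,g(t,z(t)+\rho\cB)$ for all large $j$.
Hence $\dot z(t)=y(t)\in\cK[g](t,z(t))$ almost everywhere.

\begin{thebibliography}{99}
\small

\bibitem{Isidori1995}
A. Isidori, \emph{Nonlinear Control Systems}, 3rd ed. Springer, 1995.

\bibitem{Nakamura1987}
Y. Nakamura, H. Hanafusa, and T. Yoshikawa, ``Task-priority based redundancy control of robot manipulators,'' \emph{Int. J. Robot. Res.}, vol.~6, no.~2, pp.~3--15, 1987.

\bibitem{Chiaverini1997}
S. Chiaverini, ``Singularity-robust task-priority redundancy resolution for real-time kinematic control of robot manipulators,'' \emph{IEEE Trans. Robot. Autom.}, vol.~13, no.~3, pp.~398--410, 1997.

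\bibitem{An2022}
S. An, G. Park, and D. Lee, ``When prioritization meets input-output linearization: A prioritized multi-objective control and case study with two-link manipulator,'' in \emph{Proc. 61st IEEE Conf. Decis. Control}, 2022, pp.~2560--2565.

\bibitem{ALP}
S. An, D. Lee, and G. Park, ``Input-output feedback linearization preserving task priority for multivariate nonlinear systems having singular input gain matrix,'' arXiv:2305.01903, 2023, revised 2025.

\bibitem{An2025}
S. An, D. Lee, and G. Park, ``Ultimate boundedness and output convergence of prioritized output tracking control under nonsmooth and imperfect feedback linearization,'' \emph{IEEE Trans. Autom. Control}, vol.~70, no.~8, pp.~5515--5522, 2025.

\bibitem{An2019}
S. An and D. Lee, ``Prioritized inverse kinematics: Nonsmoothness, trajectory existence, task convergence, stability,'' arXiv:1905.03416, 2019.

\bibitem{An2023}
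S. An, G. Park, and D. Lee, ``Strictly positive realness-based feedback gain design under imperfect input-output feedback linearization in prioritized control problem,'' in \emph{Proc. 62nd IEEE Conf. Decis. Control}, 2023, pp.~2622--2629.

\bibitem{Paden1987}
B. E. Paden and S. S. Sastry, ``A calculus for computing Filippov's differential inclusion with application to the variable structure control of robot manipulators,'' \emph{IEEE Trans. Circuits Syst.}, vol.~34, no.~1, pp.~73--82, 1987.

\bibitem{Khalil2002}
H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{Hajek1979}
O. H\'ajek, ``Discontinuous differential equations, I,'' \emph{J. Differential Equations}, vol.~32, no.~2, pp.~149--170, 1979.

\bibitem{Filippov1988}
A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{DellaRossa2022}
M. Della Rossa, A. Tanwani, and L. Zaccarian, ``Nonpathological ISS-Lyapunov functions for interconnected differential inclusions,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~8, pp.~3774--3789, 2022.

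\end{thebibliography}

\end{document}
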